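# The Approximation Threshold of Fault-Tolerant Facility Location with Lattice-Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the metric fault-tolerant facility location problem in which clients may receive fewer facilities than they require. The vector of shortages is charged by an arbitrary non-negative function that is submodular on the integer lattice. We prove that the approximation threshold of this problem in the value oracle model is exactly $e/(e-1)\approx1.582$. For every $\varepsilon>0$, a randomized polynomial-time algorithm has expected ratio $e/(e-1)+\varepsilon$. Every constant ratio below $e/(e-1)$ needs exponentially many queries, even on a line. Under the Unique Games Conjecture, every such ratio is also NP-hard for explicitly given penalties.

## 1 Introduction

The approximability of the metric facility location problem has recently been settled. Guha and Khuller [10] proved a lower bound of $1.463\ldots$, and this bound is attained by the algorithms of OpenAI [21] and of Hajiaghayi, Mahdian and Mirrokni [13].

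In the fault-tolerant variant, due to Jain and Vazirani [15], each client $j$ must be connected to $r_j$ distinct facilities. The best published ratio that we know is $1.725$, by Byrka, Srinivasan and Swamy [4]. In the variant with submodular penalties, due to Hayrapetyan, Swamy and Tardos [14], each client needs one facility, and a submodular set function charges the rejected clients. Here the best published ratio that we know is $2$, by Li, Du, Xiu and Xu [18].

Kamiyama [16] combined the two variants. He charged the vector of shortages by the Lovász extension of a monotone submodular set function, and obtained the ratio $3H_R$, where $R=\max_j r_j$ and $H_R$ is the $R$-th harmonic number. He asked whether a constant ratio is possible, and what happens for more general discrete convex penalties.

In this paper, we allow every non-negative penalty that is submodular on the integer lattice. This class contains Kamiyama's penalties and all non-negative finite-valued L$^\natural$-convex functions [20]. It also contains non-convex penalties that are natural for fault tolerance, such as a fixed loss incurred as soon as some client in a given set misses its quorum. We determine the approximability of the resulting metric problem. Put $\alpha:=e/(e-1)$.

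- Given a value oracle for the penalty, a randomized polynomial-time algorithm has expected ratio $\alpha+\varepsilon$ (Theorem 7). The term $\varepsilon$ comes only from finite precision.
- Every constant ratio below $\alpha$ needs exponentially many oracle queries, even on a line with equal opening costs and a monotone penalty (Theorem 9). Under the Unique Games Conjecture, it is NP-hard for explicit penalties (Theorem 10).

In particular, both questions of [16] have positive answers for L$^\natural$-convex penalties, and the ratios $1.725$ and $2$ above are improved. Our lower bounds use non-convex penalties, so we do not claim that $\alpha$ is optimal for these special cases. For M$^\natural$-convex penalties, the other main class of discrete convex analysis, we observe that no constant ratio is possible unless P = NP (Proposition 11).

The algorithm picks service levels by a random threshold. This is a standard method for submodular penalties; see [18], and [12] for multi-level penalties in network design. Used as a black box, it turns an LP-based ratio $\beta$ into $1/(1-e^{-1/\beta})$, which equals $\alpha$ only for $\beta=1$. We therefore have to absorb the whole loss of fault-tolerant rounding into the loss that the threshold already causes.

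Several of our tools come from earlier work. Random scaling followed by clustering is due to Shmoys, Tardos and Aardal [23]. Sviridenko [24] refined it to the ratio $1.582$ for unit requirements without penalties, and we claim nothing new for that case. Bundles of unit mass appear in [26, 11]. Our sampling rule extends Deville's systematic sampling (see [5]). The comparison of dependent with independent rounding follows [4], but we compare with independent bundles instead of independent facilities. This lets us analyze a client one unit of requirement at a time.

**Organization.** Section 2 defines the problem and its relaxation. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 lists open questions.

**Notation.** For a vector $v$ indexed by a finite set and a subset $S$, we write $v(S):=\sum_{i\in S}v(i)$. We write $a^+:=\max\{a,0\}$, and $[\mathcal P]$ is $1$ if the statement $\mathcal P$ holds and $0$ otherwise. The componentwise maximum and minimum are denoted by $\vee$ and $\wedge$.

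## 2 Problem Formulation

An instance has finite non-empty sets $F$ of facilities and $D$ of clients. They lie in a metric space with distances $c_{i,j}$, and may share locations. Facility $i$ has an opening cost $f_i\ge0$, and client $j$ has an integer requirement $0\le r_j\le|F|$. There is also a non-negative penalty function $h$ on $\prod_{j\in D}\{0,\dots,r_j\}$ such that

$$h(d)+h(d')\ge h(d\vee d')+h(d\wedge d')\quad\text{for all }d,d'. \tag{1}$$

We do not assume that $h$ is monotone. All data are rational, $h$ is given by a value oracle, and the input size includes a bound on the encoding length of its values.

An *assignment* is a pair $(X,d)$ of a set $X\subseteq F$ and a shortage vector $d$ such that $|X|\ge r_j-d(j)$ for all $j$. The connecting cost of $j$ is the sum of its distances to the $r_j-d(j)$ nearest facilities of $X$. The cost of $(X,d)$ is the sum of $\sum_{i\in X}f_i$, all connecting costs, and $h(d)$. Let $\mathrm{OPT}$ be the minimum cost.

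Our relaxation has variables $1\ge s_{j,1}\ge\dots\ge s_{j,r_j}\ge0$, where $s_{j,l}$ indicates that $j$ receives at least $l$ facilities. Define

$$g_j(n):=\sum_{l\le\min\{n,r_j\}}s_{j,l},\qquad k_j(u):=|\{l\mid s_{j,l}\ge u\}|,\qquad \hat h(s):=\int_0^1h(r-k(u))\,du .$$

The relaxation is

$$
\begin{aligned}
\min\quad&\sum_{i}f_iy_i+\sum_{i,j}c_{i,j}x_{i,j}+\hat h(s)\\
\text{s.t.}\quad&\sum_{i\in F}x_{i,j}=g_j(r_j)&&(j\in D)\\
&\sum_{i\in S}x_{i,j}\le g_j(|S|)&&(j\in D,\ S\subseteq F)\\
&0\le x_{i,j}\le y_i\le1&&(i\in F,\ j\in D)\\
&1\ge s_{j,1}\ge\dots\ge s_{j,r_j}\ge0&&(j\in D).
\end{aligned}\tag{2}
$$

**Lemma 1.** *The optimal value of (2) is at most $\mathrm{OPT}$, and an optimal solution can be found in polynomial time.*

**Proof.** Given an assignment, let $x$ and $y$ be the indicators of its connections and open facilities, and put $s_{j,l}:=[l\le r_j-d(j)]$. This is a feasible solution of the same cost.

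The vectors $k$ with $0\le k\le r$ are the ideals of a disjoint union of chains. By (1), $k\mapsto h(r-k)$ is submodular on this distributive lattice, and $\hat h$ is its Lovász extension. Hence $\hat h$ is convex and piecewise linear, and the greedy algorithm gives its value and a subgradient [7, 1]. The constraints indexed by $S$ can be separated by sorting. Thus the ellipsoid method applies [9]. $\square$

## 3 Algorithm

For a client $j$, let $B_j(t):=\{i\in F\mid c_{i,j}\le t\}$. We use the non-increasing functions

$$\phi(m):=(1-m)^+e^m,\qquad \psi(m):=[m<1]+\phi(m)\qquad(m\ge0).$$

Note that $\phi(0)=1$. For a vector $v\in\mathbb R_+^F$ with $v(F)\ge1$, the *priority* of $j$ is

$$\pi_j(v):=\int_0^\infty\psi\bigl(v(B_j(t))\bigr)\,dt .$$

The algorithm is as follows.

**Step 1:** Find an optimal solution $(x,y,s)$ of (2).

**Step 2:** Draw $u$ uniformly from $[1/e,1]$. Set $L:=\{i\mid y_i\ge u\}$. Set $w(i):=y_i/u$ for $i\notin L$, and $w(i):=0$ for $i\in L$.

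**Step 3:** Set $v:=w$ and $T:=0$. While $v(F)\ge1$, do the following.

- **(3-a)** Increase $T$ by one, and choose a client $j$ minimizing $\pi_j(v)$.
- **(3-b)** Scan the facilities in non-decreasing order of distance from $j$. Move their mass from $v$ to a new vector $U_T$, stopping as soon as $U_T(F)=1$. Let $o_T$ be the last facility scanned; only its mass may be moved in part. We call $U_T$ a *bundle* with *center* $j$.

**Step 4:** Set $U_{T+1}:=v$. Let $Y_{T+1}$ consist of one element, which is facility $i$ with probability $U_{T+1}(i)$ and a dummy element otherwise. For $a=T,T-1,\dots,1$, obtain $Y_a$ by adding one facility to $Y_{a+1}$ as follows.

- **(4-a)** If $o_a\notin Y_{a+1}$, add $o_a$ with probability
$$\lambda_a:=\frac{U_a(o_a)}{1-\sum_{a'>a}U_{a'}(o_a)}.$$
- **(4-b)** If nothing was added in (4-a), add a facility $i\ne o_a$, chosen with probability $U_a(i)/(1-U_a(o_a))$.

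**Step 5:** Output $X:=L\cup(Y_1\cap F)$ and $d:=r-k(u)$.

Since $\sum_aU_a(i)=w(i)<1$ for every $i$, the probabilities in Step 4 are well defined. A facility $i\neq o_a$ with $U_a(i)>0$ has no mass in $U_{a+1},\dots,U_{T+1}$. Therefore (4-b) always adds a new facility, and $|Y_a|=T+2-a$. In particular,

$$|X|\ge|L|+\lfloor w(F)\rfloor. \tag{3}$$

## 4 Analysis

In Lemmas 2 to 5 the threshold $u$ is fixed, and expectations refer to Step 4.

We use the following theorem of Borcea, Brändén and Liggett [3]. Suppose that the generating polynomial $\mathbb E\prod_{i\in Y}\zeta_i$ of a random set $Y$ is *stable*, meaning that it does not vanish when all $\zeta_i$ lie in the open upper half-plane. Then $Y$ is *negatively associated*: two non-decreasing functions of disjoint sets of its indicator variables have non-positive covariance. The same then holds for two non-increasing functions.

**Lemma 2.** *Each facility $i$ belongs to $Y_1$ with probability $w(i)$. For $B\subseteq F$, let $I_1,\dots,I_{T+1}$ be independent Bernoulli variables with means $U_a(B)$. Then, for every convex function $G$,*

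$$\mathbb E\,G(|Y_1\cap B|)\le\mathbb E\,G(I_1+\dots+I_{T+1}).$$

**Proof.** We prove the corresponding statements for $Y_a$ and $U_a,\dots,U_{T+1}$ by downward induction on $a$. We also prove that the generating polynomial $P_a$ of $Y_a$ is stable. All three claims are clear for $a=T+1$. Let $a\le T$, and write $o:=o_a$ and $\lambda:=\lambda_a$.

By induction, (4-a) adds $o$ with probability exactly $U_a(o)$. Hence the added facility has distribution $U_a$, which gives the marginals.

Write $P_{a+1}=A+\zeta_oA'$, where $A$ and $A'$ do not involve $\zeta_o$. Put $Q:=\sum_{i\ne o}U_a(i)\zeta_i/(1-U_a(o))$. Then

$$P_a=\bigl(\lambda\zeta_o+(1-\lambda)Q\bigr)A+\zeta_oQA'=\bigl(\lambda\zeta_o+(1-\lambda)Q\bigr)(A+\zeta'A'),$$

where $\zeta':=(\lambda/Q+(1-\lambda)/\zeta_o)^{-1}$. If all variables lie in the open upper half-plane, so do $Q$, $\zeta'$ and the first factor. The second factor is non-zero because $P_{a+1}$ is stable. Thus $P_a$ is stable.

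Let $N:=|Y_{a+1}\cap B|$, and let $I$ indicate that the added facility lies in $B$. Let $\theta$ be the probability that a draw in (4-b) lies in $B$. Then

$$\mathbb E[I\mid Y_{a+1}]=\theta+\lambda\,[o\notin Y_{a+1}]\,([o\in B]-\theta). \tag{4}$$

The difference $G(N+1)-G(N)$ is non-decreasing in $N$. We distinguish two cases.

- If $o\notin B$, then (4) is non-decreasing in the indicator of $o$, and $N$ is a non-decreasing function of the other indicators.
- If $o\in B$, then (4) is non-increasing in the indicator of $o$. Since $|Y_{a+1}|$ is constant, $N=|Y_{a+1}|-|Y_{a+1}\setminus B|$ is a non-increasing function of the other indicators.

In both cases, negative association shows that $I$ and $G(N+1)-G(N)$ have non-positive covariance. Hence $\mathbb E\,G(N+I)\le\mathbb E\,G(N+I_a)$, where $I_a$ is independent of $N$. It remains to apply the induction hypothesis to the convex function $n\mapsto\mathbb E\,G(n+I_a)$. $\square$

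The next lemma explains the choice of $\phi$.

**Lemma 3.** *Let $B\subseteq F$, let $J$ be a finite index set, and let $m_l\ge0$ $(l\in J)$ satisfy $\sum_lm_l\le w(B)$. Suppose that the indices $l$ with $m_l\ge1$ are assigned distinct bundles. Let $\theta_l$ be the mass in $B$ of the bundle assigned to $l$, and let $\theta_l:=0$ if $m_l<1$. Then*

$$\mathbb E\,(|J|-|Y_1\cap B|)^+\le\sum_{l\in J}e^{-m_l}\phi(\theta_l).$$

**Proof.** Apply Lemma 2 with $G(n)=(|J|-n)^+$. Replace each variable $I_a$ that does not belong to an assigned bundle by an independent Poisson variable of the same mean. This cannot decrease the expectation of a convex function.

The sum of these Poisson variables has mean $w(B)-\sum_l\theta_l\ge\sum_l(m_l-\theta_l)$, and $m_l\geq\theta_l$ for all $l$. So it stochastically dominates a sum of independent Poisson variables $Z_l$ with means $m_l-\theta_l$. Let $I'_l$ be the Bernoulli variable of the bundle assigned to $l$, or zero if there is none. Then

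$$\Bigl(|J|-\sum_l(I'_l+Z_l)\Bigr)^+\le\sum_l[I'_l+Z_l=0].$$

The $l$-th term on the right has mean $(1-\theta_l)e^{\theta_l-m_l}=e^{-m_l}\phi(\theta_l)$. $\square$

We now fix a client $j$ and write

$$B(t):=B_j(t),\qquad n(t):=w(B(t)),\qquad \kappa(t):=|L\cap B(t)|.$$

For a positive integer $a\le w(F)$, let $\rho_a:=\min\{t\ge 0\mid n(t)\ge a\}$.

**Lemma 4.** *There are distinct bundles $V_a$ $(1\le a\le w(F))$ such that*

$$\int_{\rho_a}^\infty\phi\bigl(V_a(B(t))\bigr)\,dt\le\int_0^{\rho_a}\psi\bigl((n(t)-a+1)^+\bigr)\,dt. \tag{5}$$

**Proof.** Suppose that $V_1,\dots,V_{a-1}$ have been chosen, and follow Step 3 from its start. Until a bundle other than these takes mass from $B(\rho_a)$, we have $v(B(t))\ge(n(t)-a+1)^+$ for all $t\le\rho_a$. During this period $v(B(\rho_a))\ge1$. So the loop continues, and $\pi_j(v)$ is at most the right-hand side of (5).

Let $V_a$ be the first such other bundle. Let $j'$ be its center, and let $\rho'$ be the largest distance from $j'$ to its support. When it was created, the priority of $j'$ was

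$$\rho'+\int_0^\infty\phi\bigl(V_a(B_{j'}(t))\bigr)\,dt. \tag{6}$$

By (3-a), this is at most the right-hand side of (5).

The support of $V_a$ meets $B(\rho_a)$. Hence the triangle inequality gives $B_{j'}(t)\subseteq B(\rho_a+\rho'+t)$ for all $t\geq0$. Since $\phi$ is non-increasing and at most one, the left-hand side of (5) is at most (6). $\square$

We cut the fractional connections of $j$, in order of distance, into consecutive pieces of sizes $s_{j,1},s_{j,2},\dots$. The mass of the $l$-th piece within distance $t$ is

$$\mu_l(t):=\min\Bigl\{s_{j,l},\ \Bigl(\sum_{i\in B(t)}x_{i,j}-g_j(l-1)\Bigr)^+\Bigr\}.$$

For $0\le m\le\gamma$, define the non-negative function

$$H(\gamma,m):=e^{-m}-e^{-\gamma}+e^{-\gamma}\bigl([m<1]+\psi(m)\bigr).$$

The following lemma is the main step. It bounds the connecting cost by a sum of separate terms for the pieces, although the pieces compete for bundles and the facilities of $L$ have lost their excess mass.

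**Lemma 5.** *We always have $|X|\ge k_j(u)$. The expected connecting cost of $j$ is at most*

$$\sum_{l=1}^{k_j(u)}\int_0^\infty H\Bigl(\frac{s_{j,l}}u,\frac{\mu_l(t)}u\Bigr)\,dt .$$

**Proof.** Put $k:=k_j(u)$; we may assume that $k\ge1$. Put $\gamma_l:=s_{j,l}/u$ and $m_l(t):=\mu_l(t)/u$. Then $\gamma_1\ge\dots\ge\gamma_k\ge1$.

By (2), client $j$ sends at most $g_j(\kappa(t))$ to $L\cap B(t)$. Also $w(i)\ge x_{i,j}/u$ for $i\notin L$. Therefore

$$n(t)\ge\frac1u\Bigl(\sum_{i\in B(t)}x_{i,j}-g_j(\kappa(t))\Bigr)^+=\sum_{l>\kappa(t)}m_l(t). \tag{7}$$

If $m_l(t)>0$, then $m_{l'}(t)=\gamma_{l'}$ for all $l'<l$. Hence

$$n(t)\ge l-1-\kappa(t)+m_l(t)\qquad\text{if }\kappa(t)<l\le k\text{ and }m_l(t)>0. \tag{8}$$

For large $t$ we have $m_k(t)\ge1$, and so $\kappa(t)+n(t)\ge k$. With (3), this proves the first claim.

Let $\tau$ be the least $t\ge0$ with $\kappa(t)+\lfloor n(t)\rfloor\ge k$. Both summands are non-decreasing and integer-valued. We can thus write $k=b+p$ with non-negative integers $b,p$ such that

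$$
\begin{aligned}
\kappa(t)\le b\ \text{ and }\ \lfloor n(t)\rfloor\le p&\qquad(t<\tau),\\
\kappa(t)\ge b\ \text{ and }\ \lfloor n(t)\rfloor\ge p&\qquad(t\ge\tau).
\end{aligned}\tag{9}
$$

Fix $t$, and let $J:=\{l\mid\kappa(t)<l\le k\}$. To each $l\in J$ with $m_l(t)\ge1$, we assign the bundle $V_a$ with $a:=l-\min\{\kappa(t),b\}$. These indices $a$ are positive and distinct, and $l\le b+a$.

We claim that $a\le p$ and $t\ge\rho_a$. If $t<\tau$, then $a=l-\kappa(t)\le n(t)$ by (8), and the claim follows from (9). If $t\ge\tau$, then $a=l-b\le p\le n(t)$.

By (7), Lemma 3 applies to $B(t)$. For $m\le\gamma$ we have $e^{-m}\phi(\theta)\le e^{-m}-e^{-\gamma}+e^{-\gamma}\phi(\theta)$. Moreover, $l\le b+a$ implies $e^{-\gamma_l}\le e^{-\gamma_{b+a}}$. Adding non-negative terms for the unused indices, we obtain

$$
\begin{aligned}
\mathbb E\,(k-|X\cap B(t)|)^+\le{}&\sum_{l=1}^k\Bigl(e^{-m_l(t)}-e^{-\gamma_l}+e^{-\gamma_l}[m_l(t)<1]\Bigr)\\
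&+\sum_{a=1}^pe^{-\gamma_{b+a}}\,[t\ge\rho_a]\,\phi\bigl(V_a(B(t))\bigr).
\end{aligned}\tag{10}
$$

The integral of the left-hand side over $t\ge0$ is the expected connecting cost of $j$.

It remains to integrate the last sum. Let $a\le p$ and $t<\rho_a$. Then $t<\tau$, so $\kappa(t)\le b$. Now (8) with $l=b+a$ gives $(n(t)-a+1)^+\ge m_{b+a}(t)$; this is trivial if $m_{b+a}(t)=0$. By Lemma 4 and the monotonicity of $\psi$, the integral of the last sum in (10) is at most

$$\sum_{l=b+1}^ke^{-\gamma_l}\int_0^\infty\psi(m_l(t))\,dt .$$

The lemma follows from the definition of $H$. $\square$

Averaging over $u$ now reduces to an inequality in one variable.

**Lemma 6.** *For every $q\in[0,1]$, we have $\displaystyle\int_{1/e}^1H(1/u,q/u)\,du\le1-q$.*

We postpone the proof to Section 4.1 and derive the upper bound.

**Theorem 7.** *For every metric instance with a non-negative penalty satisfying (1), the algorithm outputs an assignment of expected cost at most $\alpha$ times the optimal value of (2). For every $0<\varepsilon<1$, it can be implemented in the bit model with expected cost at most $(\alpha+\varepsilon)\mathrm{OPT}$, in expected time polynomial in the input size and $\log(1/\varepsilon)$.*

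**Proof.** The output is an assignment by Lemma 5. The density of $u$ on $[1/e,1]$ is $\alpha$. Since $h\ge0$, the expected penalty is at most $\alpha\hat h(s)$. By Lemma 2, facility $i$ is opened with probability at most

$$\alpha\int_{1/e}^1\frac{y_i}u\,du=\alpha y_i .$$

Consider a client $j$. The $l$-th term in Lemma 5 is present exactly when $u\le\sigma:=s_{j,l}$. If $\sigma\ge1/e$, we substitute $u=\sigma u'$ and use $H\ge0$ and Lemma 6:

$$\int_{1/e}^{\sigma}H\Bigl(\frac\sigma u,\frac{\mu_l(t)}u\Bigr)du\le\sigma\int_{1/e}^1H\Bigl(\frac1{u'},\frac{\mu_l(t)/\sigma}{u'}\Bigr)du'\le\sigma-\mu_l(t).$$

Hence the expected connecting cost of $j$ is at most

$$\alpha\int_0^\infty\sum_{l=1}^{r_j}\bigl(s_{j,l}-\mu_l(t)\bigr)dt=\alpha\int_0^\infty\sum_{i\notin B(t)}x_{i,j}\,dt=\alpha\sum_ic_{i,j}x_{i,j}.$$

This proves the first statement.

In the bit model, we generate the bits of $u$ only as needed to determine $k(u)$ and a rational $\hat u\in[u/(1+\eta),u]$. We use $\hat u$ in the definitions of $L$ and $w$. Inequality (7) remains valid, and the bound on the opening cost grows by a factor $1+\eta$. We also minimize the priority only to within a factor $1+\eta$, which is easy because the non-zero values of $\psi$ lie in $[1,2]$. This multiplies the bounds in Lemmas 4 and 5 by at most $1+\eta$. Taking $\eta=\varepsilon/2$ and using Lemma 1 completes the proof. $\square$

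### 4.1 Proof of Lemma 6

Let $\Delta(q)$ be $1-q$ minus the integral, and put $b:=\max\{q,1/e\}$. Then

$$\Delta(q)=1-q-\int_{1/e}^1\bigl(e^{-q/u}-e^{-1/u}\bigr)du-\int_b^1e^{-1/u}\bigl(2+\phi(q/u)\bigr)du .$$

This function is continuous, and $\Delta(1)=0$. We bound its second derivative and evaluate it at seven points.

For $q\in(0,1)$ with $q\ne1/e$, differentiation and the substitution $z=1/u$ give

$$\Delta''(q)=\int_1^{1/b}(1+qz)e^{(q-1)z}dz-\int_1^ee^{-qz}dz+[q>1/e]\,(2-eq)\,q^{-2}e^{-1/q}.$$

We bound the three terms.

- In the first integral $qz\le1$. So it is at most $2e(e^{-1}-e^{-e})<1.65$. For $q\ge0.9$ it is at most $2/9$.
- The second integral is at least $e^{-1}-e^{-e}>0.30$. For $q<1/e$ it is at least $e(e^{-1/e}-e^{-1})>0.88$.
- The last term is at most $\max_{q>0}q^{-2}e^{-1/q}=4e^{-2}<0.55$. For $q\ge0.9$ it is negative.

Consequently, $\Delta''\le1$ on $(0,1/e)$, $\Delta''\le2$ on $(1/e,0.9)$, and $\Delta''\le0$ on $(0.9,1)$.

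To evaluate $\Delta$, define $S(p,b):=e^{-p}-be^{-p/b}$ and

$$E(p,b):=\int_b^1\frac{e^{-p/u}}u\,du=\ln\frac1b+\sum_{n\ge1}\frac{(-p)^n(b^{-n}-1)}{n\cdot n!}.$$

Integration by parts gives $W(p,b):=\int_b^1e^{-p/u}du=S(p,b)-pE(p,b)$. Therefore

$$\Delta(q)=1-q-W(q,1/e)+W(1,1/e)-2W(1,b)-S(1-q,b)+E(1-q,b).$$

In all these terms $p/b\le e$, so fifteen terms of the series leave an error below $10^{-7}$. We obtain the following values, each correct to within $10^{-4}$.

| $q$ | $0$ | $1/e$ | $0.5$ | $0.6$ | $0.7$ | $0.8$ | $0.9$ |
|---|---|---|---|---|---|---|---|
| $\Delta(q)$ | $0.0820$ | $0.0190$ | $0.0073$ | $0.0040$ | $0.0037$ | $0.0044$ | $0.0039$ |

Suppose that $\Delta''\le K$ inside an interval of length $\delta$, where $K\geq0$. Then on that interval $\Delta$ is at least its smaller endpoint value minus $K\delta^2/8$. This correction is below $0.017$ on $[0,1/e]$ and below $0.0044$ on $[1/e,0.5]$. It equals $0.0025$ on each of the next four intervals, and zero on $[0.9,1]$. Hence $\Delta\ge0$ on $[0,1]$. $\square$

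## 5 Lower Bounds

Both matching lower bounds use one gadget. Fix an integer $m\ge2$ and a rational $0<\varepsilon<1/4$. Put

$$K:=(m-1)^m,\qquad \eta:=\frac{\varepsilon}{(m+1)K},\qquad M:=\lceil2m/\eta\rceil,\qquad p_l:=(1-1/m)^l .$$

Take the complete $m$-ary tree of depth $m$. Represent each node of depth $l$ by an interval of length $\eta M^{-l}$ on the line. Place its children inside this interval, with gaps of at least $\eta M^{-l}/(2m)$ between them.

Each leaf interval contains one facility of opening cost $1/K$. Each node of depth $l$ has a *group* of $M^l$ clients in its interval, each with requirement $(m-1)^{m-l}$. Such a client is within distance $\eta M^{-l}$ of the facilities below its node. It is at distance at least $M^{-l}$ from all other facilities.

Our instances consist of copies of this gadget, placed on the line at least one unit apart. The copies have positive weights summing to one, and the lengths and opening costs of a copy are multiplied by its weight. Given an assignment, the *service cost* of a copy is the opening cost of its facilities plus the connecting cost of its clients, divided by its weight.

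A group is *short* if one of its clients has positive shortage. Let $P(d)$ be the set of short groups. We have $P(d\vee d')=P(d)\cup P(d')$ and $P(d\wedge d')\subseteq P(d)\cap P(d')$. Hence every monotone submodular function of $P(d)$ is a monotone function of $d$ that satisfies (1).

Define $\beta_0:=1$ and $\beta_l:=1/p_l-1/p_{l-1}$ for $1\le l\le m$. Then $\beta_0+\dots+\beta_l=1/p_l$ and $\sum_{l=0}^m\beta_lp_l=2$. Put

$$C_{\rm yes}:=1+\varepsilon+\sum_{l=0}^m\beta_l(1-p_l+2\varepsilon)=\frac{1+2\varepsilon}{p_m}-1+\varepsilon,\qquad C_{\rm no}:=\frac{1-2\varepsilon}{p_m}.$$

As $m\to\infty$ and $\varepsilon\to0$, we have $C_{\rm no}/C_{\rm yes}\to\alpha$.

Fix a subtree $A$ that contains the root and exactly $m-1$ children of each of its nodes of depth less than $m$. Let $\Gamma$ be the automorphism group of the whole rooted tree. For uniform $g\in\Gamma$, each node of depth $l$ lies in $g(A)$ with probability $p_l$.

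**Lemma 8.** *(i) For every $g\in\Gamma$, a copy can be served at service cost at most $1+\varepsilon$ so that exactly the groups outside $g(A)$ are short.*

*(ii) Fix an assignment and any probability distribution on the copies. Let $\bar c$ be the expected service cost, and let $\nu_l$ be the expected fraction of short groups at depth $l$. Then*

$$\bar c+(1-2\varepsilon)\sum_{l:\,\nu_l\ge\varepsilon}\beta_l\ge C_{\rm no}.$$

**Proof.** (i) Open the $K$ leaves of $g(A)$, at cost one. Serve each group of $g(A)$ from the leaves below it, and give the other groups no facilities. The connecting cost is at most $K\eta$ at each depth, and thus at most $\varepsilon$ in total.

(ii) Consider a group of depth $l$ that is not short. If $(m-1)^{m-l}$ facilities below it are open, they cost $(m-1)^{-l}$. Otherwise each of its $M^l$ clients pays at least $M^{-l}$, for a total of at least one. There are $m^l$ groups of depth $l$, and their subtrees are disjoint. Hence

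$$\bar c\ge(1-\nu_l)/p_l=(1-\nu_l)(\beta_0+\dots+\beta_l).$$

Apply this to the largest $l$ with $\nu_l<\varepsilon$. If there is no such $l$, the second term in the claim already equals $C_{\rm no}$. $\square$

We first hide the subtrees $g(A)$ in the oracle, using the hidden-set method of [8, 25].

**Theorem 9.** *For every constant $\alpha'<\alpha$, a randomized algorithm with expected ratio $\alpha'$ must make $2^{\Omega(|D|)}$ queries to $h$ in the worst case. This holds on a line, with equal opening costs, a monotone penalty with $h(0)=0$, and requirements bounded by a constant depending on $\alpha'$.*

**Proof.** Choose $m$ and $\varepsilon$ with $C_{\rm no}>\alpha'C_{\rm yes}$. Take $n$ copies of weight $1/n$, so that $|D|=\Theta(n)$. Choose an independent uniform $g\in\Gamma$ for each copy, and let $Z$ be the set of groups in the resulting subtrees $g(A)$.

For a set $P$ of groups, let $\nu_l(P)$ be the fraction of all groups of depth $l$ that lie in $P$. Define

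$$
\begin{aligned}
h^0_l(P)&:=\min\{1,\ \nu_l(P)/\varepsilon\},\\
h^Z_l(P)&:=\min\bigl\{1,\ \nu_l(P\cap Z)/\varepsilon+\min\{\nu_l(P\setminus Z)/\varepsilon,\ 1-p_l+\varepsilon\}\bigr\}.
\end{aligned}
$$

These functions are monotone and submodular, because sums and truncations preserve this property. Let $h^0(d):=\sum_l\beta_lh^0_l(P(d))$, and define $h^Z$ in the same way.

Under $h^Z$, Lemma 8(i) gives an assignment of cost at most $C_{\rm yes}$. Under $h^0$, every assignment costs at least $C_{\rm no}$ by Lemma 8(ii).

Fix $P$ and $l$. The quantity $\nu_l(P\cap Z)$ is an average of $n$ independent variables in $[0,1]$, and its mean is $p_l\nu_l(P)$. By Hoeffding's inequality, it is at least $p_l\nu_l(P)-\varepsilon^2$ except with probability $e^{-2n\varepsilon^4}$. When this holds,

$$\nu_l(P\cap Z)/\varepsilon+1-p_l+\varepsilon\ge p_l\,\nu_l(P)/\varepsilon+1-p_l\ge h^0_l(P),$$

and so $h^Z_l(P)=h^0_l(P)$.

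Now fix the random bits of an algorithm making at most $Q$ queries, and run it on $h^0$. Except with probability $\delta:=(Q+1)(m+1)e^{-2n\varepsilon^4}$ over $Z$, the penalties $h^0$ and $h^Z$ agree on all its queries and on its output. In that event it returns the same assignment on $h^Z$, at cost at least $C_{\rm no}$.

By averaging, for some $Z$ its expected cost on $h^Z$ is at least $(1-\delta)C_{\rm no}$. Thus $\delta\geq1-\alpha'C_{\rm yes}/C_{\rm no}>0$, and $Q=2^{\Omega(n)}$. $\square$

We next replace the oracle by an explicit penalty. A *unique game* is a bipartite graph with a permutation $\sigma_{ab}$ of $\{1,\dots,N\}$ on each edge, where $a$ is the left end and $b$ the right end. A labeling $\lambda$ satisfies the edge if $\lambda(a)=\sigma_{ab}(\lambda(b))$. The Unique Games Conjecture [17] states that for every $\delta>0$ there is an $N$ for which the following cases are NP-hard to distinguish: some labeling satisfies a $1-\delta$ fraction of the edges, or none satisfies more than a $\delta$ fraction. A proof has been announced in [22]; we keep the conjecture as a hypothesis.

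**Theorem 10.** *Assume the Unique Games Conjecture. Then every constant ratio $\alpha'<\alpha$ is NP-hard to achieve, even on a line and for penalties*

$$h(d)=\sum_{S\in\mathcal S}b_S\,[\,d(j)>0\text{ for some }j\in S\,],$$

*where the family $\mathcal S\subseteq2^D$ and the weights $b_S\ge0$ are listed in the input.*

**Proof.** We use a subcube test in the style of Bansal and Khot [2]. Choose $m$ and $\varepsilon$ with $(1-\varepsilon)C_{\rm no}>\alpha'C_{\rm yes}$.

Let $\xi\in(\Gamma\cup\{*\})^N$ have independent coordinates, each equal to $*$ with probability $\varepsilon$ and uniform in $\Gamma$ otherwise. Obtain $\omega\in\Gamma^N$ by filling the stars independently and uniformly. The bipartite support graph of $(\xi_1,\omega_1)$ is connected. Hence Mossel's theorem [19, Theorem 1.14] gives constants $\kappa,\tau\in(0,1)$ and an integer $k\ge1$, independent of $N$, with the following property.

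($\ast$) If $G'$ and $G$ take values in $[0,1]$, both $\mathbb E\,G'(\xi)$ and $\mathbb E\,G(\omega)$ are at least $\varepsilon$, and all degree-$k$ influences $\mathrm{Inf}^{\le k}_i(G)$ are at most $\tau$, then $\mathbb E[G'(\xi)G(\omega)]\ge\kappa$.

We also use the standard facts that these influences are convex in $G$, are at most one each, and sum to at most $k$. Choose $t$ with $(1-\kappa)^t\le\varepsilon$. Take a unique game with $t\delta\le\varepsilon$ and $4k(m+1)\delta\le\varepsilon\tau^2$.

*The instance.* Create a copy $(b,\omega)$ for each right vertex $b$ and each $\omega\in\Gamma^N$, with weight proportional to the degree of $b$. Fix a node $v_l$ at each depth $l$. The *block* $\mathcal B_l(b,\omega)$ consists of the group $g(v_l)$ of the copy $(b,g\omega)$, for all $g\in\Gamma$. Here $g$ acts on each coordinate by left multiplication.

The *test of depth $l$* draws a left vertex $a$ with probability proportional to its degree, and draws $\xi$. Then, $t$ times independently, it draws a neighbor $b$ of $a$ and a filling $\omega$ of $\xi$, and inspects $\mathcal B_l(b,\omega\circ\sigma_{ab})$. The test *fails* if it sees a short group. Define

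$$h(d):=\sum_l\beta_l\Pr[\text{the test of depth }l\text{ fails}].$$

This penalty has the required form and polynomial size.

*Completeness.* Let $\lambda$ satisfy a $1-\delta$ fraction of the edges. Serve the copy $(b,\omega)$ by Lemma 8(i) with $g=\omega_{\lambda(b)}$. Then $\mathcal B_l(b,\omega)$ has no short group exactly when $v_l\in\omega_{\lambda(b)}(A)$.

So the test passes if its $t$ edges are satisfied, $\xi_{\lambda(a)}\ne*$, and $v_l\in\xi_{\lambda(a)}(A)$. It therefore fails with probability at most $1-p_l+2\varepsilon$. The total cost is at most $C_{\rm yes}$.

*Soundness.* Suppose that no labeling satisfies more than a $\delta$ fraction of the edges, and fix an assignment. Let $G_{b,l}(\omega)$ indicate that $\mathcal B_l(b,\omega)$ has a short group. Put $G_{a,l}(\omega):=\mathbb E_b\,G_{b,l}(\omega\circ\sigma_{ab})$, where $b$ is a random neighbor of $a$.

Call $a$ *bad* if $\mathrm{Inf}^{\le k}_i(G_{a,l})>\tau$ for some $i$ and $l$, and in that case label $a$ by $i$. By convexity, at least a $\tau/2$ fraction of its neighbors $b$ have influence at least $\tau/2$ at coordinate $\sigma_{ab}^{-1}(i)$ of $G_{b,l}$. Each $b$ has at most $2k(m+1)/\tau$ coordinates with influence at least $\tau/2$ in some $G_{b,l}$; label $b$ by a random one of them. In expectation, this satisfies at least a $\tau^2/(4k(m+1))$ fraction of the edges at each bad vertex. By the choice of $\delta$, the random vertex $a$ is bad with probability at most $\varepsilon$.

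Fix a vertex $a$ that is not bad. Consider the distribution on copies $(b,\omega)$ in which $b$ is a random neighbor of $a$ and $\omega$ is uniform, and define $\nu_l$ as in Lemma 8(ii). For uniform $g$ and $\omega$, the pair $(g\omega,g(v_l))$ is uniform among pairs of a string and a node of depth $l$. Hence $\mathbb E\,G_{a,l}\ge\nu_l$.

Suppose that $\nu_l\ge\varepsilon$. Let $G'(\xi)$ indicate that $\mathbb E[G_{a,l}(\omega)\mid\xi]<\kappa$. Then $\mathbb E[G'(\xi)G_{a,l}(\omega)]<\kappa$, so ($\ast$) gives $\mathbb E\,G'<\varepsilon$. Given $a$, the test of depth $l$ therefore fails with probability at least $(1-\varepsilon)(1-(1-\kappa)^t)\ge1-2\varepsilon$.

By Lemma 8(ii), the expected service cost plus the penalty, conditioned on $a$, is at least $C_{\rm no}$. Averaging over $a$ shows that the assignment costs at least $(1-\varepsilon)C_{\rm no}$. $\square$

Finally, we consider M$^\natural$-convex penalties, which need not satisfy (1).

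**Proposition 11.** *With non-negative monotone M$^\natural$-convex penalties in place of (1), it is NP-hard to achieve a ratio of $o(\log|D|)$, even if all requirements are one.*

**Proof.** Take a set cover instance in which each element $z$ lies in $n_z\geq1$ sets. For each set $S$, create a site with a facility of cost one and a client $(S,z)$ for each $z\in S$. Distinct sites are at distance one. Let

$$h(d):=\sum_z\Bigl(\sum_{S\ni z}d(S,z)-n_z+1\Bigr)^+.$$

This function is laminar convex, and hence M$^\natural$-convex [20].

A cover gives an assignment of the same cost. Conversely, an element that is not covered by the open sets of an assignment causes a penalty of one or a connecting cost of at least one. So every assignment gives a cover of no greater cost. The claim follows from the hardness of set cover [6]. $\square$

## 6 Conclusion

We have shown that $e/(e-1)$ is the approximation threshold of metric fault-tolerant facility location with non-negative lattice-submodular penalties in the value oracle model. The lower bound already holds on a line, so general metrics do not raise the threshold.

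Our hard instances need all-or-nothing penalties, and their requirements grow as the ratio approaches $e/(e-1)$. We leave open the exact thresholds for L$^\natural$-convex penalties and for fixed $R$. It would also be interesting to attain the ratio $e/(e-1)$ with a combinatorial algorithm.

## References

[1] F. Bach. Submodular functions: from discrete to continuous domains. *Mathematical Programming*, 175, 2019.

[2] N. Bansal and S. Khot. Optimal long code test with one free bit. In *FOCS*, 2009.

[3] J. Borcea, P. Brändén and T. M. Liggett. Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, 22, 2009.

[4] J. Byrka, A. Srinivasan and C. Swamy. Fault-tolerant facility location: a randomized dependent LP-rounding algorithm. In *IPCO*, 2010.

[5] G. Chauvet. On a characterization of ordered pivotal sampling. *Bernoulli*, 18, 2012.

[6] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

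[7] S. Fujishige. *Submodular Functions and Optimization*. Elsevier, second edition, 2005.

[8] G. Goel, C. Karande, P. Tripathi and L. Wang. Approximability of combinatorial problems with multi-agent submodular cost functions. In *FOCS*, 2009.

[9] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. *Journal of Algorithms*, 31, 1999.

[11] M. Hajiaghayi, W. Hu, J. Li, S. Li and B. Saha. A constant factor approximation algorithm for fault-tolerant $k$-median. arXiv:1307.2808, 2013.

[12] M. Hajiaghayi, R. Khandekar, G. Kortsarz and Z. Nutov. Prize-collecting Steiner network problems. *ACM Transactions on Algorithms*, 9, 2012.

[13] M. Hajiaghayi, M. Mahdian and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

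[14] A. Hayrapetyan, C. Swamy and É. Tardos. Network design for information networks. In *SODA*, 2005.

[15] K. Jain and V. V. Vazirani. An approximation algorithm for the fault tolerant metric facility location problem. *Algorithmica*, 38, 2003.

[16] N. Kamiyama. The fault-tolerant facility location problem with submodular penalties. MI Preprint Series 2013-15, Kyushu University, 2013.

[17] S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

[18] Y. Li, D. Du, N. Xiu and D. Xu. Improved approximation algorithms for the facility location problems with linear/submodular penalties. *Algorithmica*, 73, 2015.

[19] E. Mossel. Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis*, 19, 2010.

[20] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[21] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

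[22] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

[23] D. B. Shmoys, É. Tardos and K. Aardal. Approximation algorithms for facility location problems. In *STOC*, 1997.

[24] M. Sviridenko. An improved approximation algorithm for the metric uncapacitated facility location problem. In *IPCO*, 2002.

[25] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40, 2011.

[26] L. Yan and M. Chrobak. LP-rounding algorithms for the fault-tolerant facility placement problem. arXiv:1205.1281, 2012.
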